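\documentclass[reqno,10pt]{amsart}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tol}{\stackrel{\mathcal{L}}{\longrightarrow}}

\title[Cauchy limit laws for mildly-explosive AR(2)]
{A short proof of the Cauchy limit laws for mildly-explosive second order autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Cauchy limit laws of Jiang, Yu and Yang for the least squares estimator in a mildly-explosive first order autoregression with mildly-explosive AR(1) errors. When the sample is read backwards in time, the normalized estimator is, up to an explicit factor, exactly a quotient of two inner products. This quotient has the same form for distinct roots, for a double root and for roots of opposite signs. One variance bound and one bivariate central limit theorem then give all five limit laws under the original assumptions. A misprinted constant in one of them is corrected.
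\end{abstract}

\maketitle

\section{Introduction}

\noindent Autoregressions with a root slightly larger than one are a standard econometric description of episodes of rapid growth, and inference on them rests on the limit law of the least squares estimator. This paper concerns the situation where the errors are explosive as well. The model is
\begin{equation}\label{model}
\begin{cases}
X_{j,n}=\theta_nX_{j-1,n}+\varepsilon_{j,n},\\
\varepsilon_{j,n}=\rho_n\varepsilon_{j-1,n}+V_j,
\end{cases}
\qquad 1\leq j\leq n,\qquad X_{0,n}=\varepsilon_{0,n}=0,
\end{equation}
where $V_1,V_2,\ldots$ are i.i.d., $EV_1=0$ and $0<EV_1^2=\sigma^2<\infty$. The estimator is
\begin{equation}\label{lse}
\hat\theta_n=\frac{\sum_{j=1}^nX_{j,n}X_{j-1,n}}{\sum_{j=1}^nX_{j-1,n}^2}
=\theta_n+\frac{\sum_{j=1}^nX_{j-1,n}\varepsilon_{j,n}}{\sum_{j=1}^nX_{j-1,n}^2}.
\end{equation}
It may be given any value when the denominator vanishes, an event whose probability will be seen to tend to zero. Eliminating the errors gives a second order autoregression with characteristic roots $\theta_n$ and $\rho_n$,
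\begin{equation}\label{ar2}
X_{j,n}=(\theta_n+\rho_n)X_{j-1,n}-\theta_n\rho_nX_{j-2,n}+V_j,\qquad X_{0,n}=X_{-1,n}=0.
\end{equation}

For a fixed explosive coefficient and independent Gaussian errors, the Cauchy limit is due to White \cite{White} and Anderson \cite{Anderson}. Lai \& Wei \cite{LW} analysed explosive autoregressions of any order, and Blumensaat \cite{Blumensaat} has recently extended Anderson's argument to dependent errors. Model (\ref{model}) with two fixed stable roots was studied by Bercu \& Pro\"{i}a \cite{BP}.

When the coefficient moves with the sample size, Gaussian errors are no longer needed. Phillips \& Magdalinos \cite{PM} obtained the Cauchy limit for i.i.d. errors of finite variance and $\theta_n=1+\gamma/k_n$, where $\gamma>0$, $k_n\to\infty$ and $k_n=o(n)$. Extensions to linear process errors can be found in Magdalinos \cite{Magdalinos} and Magdalinos \& Petrova \cite{MP}. Nabeya \& Perron \cite{NP} let both roots in (\ref{model}) approach one at rate $1/n$, which leads to functionals of Brownian motion.

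The case of two mildly-explosive roots was settled by Jiang, Yu \& Yang \cite{JYY}, whose proof is the only earlier one known to us. It expands the two sums in (\ref{lse}) into boundary terms, martingales and a sum of squares, and compares the orders of these terms in each regime. Our purpose is to prove their theorems without such an expansion. We remove the centering by an exact identity, and then approximate the sample path as a single vector.

Section \ref{sec2} states the theorems and compares the two approaches. Section \ref{sec3} deduces the theorems from three elementary lemmas, which are proved in Section \ref{sec4}. For simulations we refer to \cite[Section 3]{JYY}.

\section{Results and discussions}\label{sec2}

\subsection{Main results}
Throughout, $\gamma_1,\gamma_2>0$ are constants, and $(k_n)$ is a positive sequence with $k_n\to\infty$ and $k_n=o(n)$. We write $\tol$ for convergence in distribution as $n\to\infty$. The next two statements are Theorems 2.1 and 2.2 of \cite{JYY}, with the two changes described in Remark \ref{rmk-const}.

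\begin{thm}\label{thm-1}
Let $\theta_n=1+\gamma_1/k_n$ and $\rho_n=1+\gamma_2/k_n$ in (\ref{model}).
\vskip3pt

\noindent(1) If $\gamma_1>\gamma_2$, then
\[
\frac{\gamma_1+\gamma_2}{2\gamma_1(\gamma_1-\gamma_2)}\,
k_n\theta_n^n\rho_n^{-n}(\hat\theta_n-\theta_n)\tol\frac{\xi_\rho}{\xi_\theta}.
\]

\noindent(2) If $\gamma_2>\gamma_1$, then
\[
\frac{\gamma_1+\gamma_2}{2\gamma_2(\gamma_2-\gamma_1)}\,
\rho_n^n\theta_n^{-n}\left(k_n(\hat\theta_n-\theta_n)-(\gamma_2-\gamma_1)\right)
\tol\frac{\xi_\theta}{\xi_\rho}.
\]

\noindent(3) If $\gamma_1=\gamma_2=\gamma$, then
\[
\frac{n}{k_n}\left(n(\hat\theta_n-\theta_n)-\theta_n\right)\tol\frac{\zeta_\theta}{\varphi_\theta}.
\]
Here $(\xi_\theta,\xi_\rho)\sim N(0,\Lambda)$ and $(\varphi_\theta,\zeta_\theta)\sim N(0,\Xi)$, where
\[
\Lambda=\sigma^2\begin{pmatrix}
\frac1{2\gamma_1}&\frac1{\gamma_1+\gamma_2}\\[3pt]
\frac1{\gamma_1+\gamma_2}&\frac1{2\gamma_2}
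\end{pmatrix},\qquad
\Xi=\sigma^2\begin{pmatrix}
\frac1{2\gamma}&\frac1{2\gamma^2}\\[3pt]
\frac1{2\gamma^2}&\frac5{8\gamma^3}
\end{pmatrix}.
\]
\end{thm}

For roots of opposite signs, the limit is a standard Cauchy variable $C$.

\begin{thm}\label{thm-2}
Let $\theta_n=1+\gamma_1/k_n$ and $\rho_n=-1-\gamma_2/k_n$ in (\ref{model}), and assume that $k_n\log k_n=o(n)$.
\vskip3pt

\noindent(1) If $\gamma_1>\gamma_2$, then
\[
\frac1{2\gamma_1}\sqrt{\frac{\gamma_2}{\gamma_1}}\,k_n\theta_n^n\rho_n^{-n}(\hat\theta_n-\theta_n)\tol C.
\]

\noindent(2) If $\gamma_2>\gamma_1$, then
\[
\frac1{2\gamma_2}\sqrt{\frac{\gamma_1}{\gamma_2}}\,k_n\rho_n^n\theta_n^{-n}(\hat\theta_n-\rho_n)\tol C.
\]
\end{thm}

\begin{rmk}\label{rmk-const}
In \cite{JYY}, the constant of Theorem \ref{thm-1}(2) is printed without the factor $\gamma_2$ in its denominator. With that constant the limit is $\gamma_2\xi_\theta/\xi_\rho$, so the printed statement holds only for $\gamma_2=1$. This is merely a misprint, since Lemmas 4.4(1) and 4.5(1) of that paper lead to the constant given above. Also, Theorem \ref{thm-2} is stated there for $k_n=n^\alpha$ with $0<\alpha<1$, which is a special case of our condition.
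\end{rmk}

\begin{rmk}\label{rmk-sym}
By (\ref{ar2}), the observations, and hence $\hat\theta_n$, do not change when $\theta_n$ and $\rho_n$ are exchanged. The bracket in Theorem \ref{thm-1}(2) equals $k_n(\hat\theta_n-\rho_n)$. Thus the bias found in \cite{JYY} for $\gamma_2>\gamma_1$ says that $\hat\theta_n$ estimates the root of larger modulus.
\end{rmk}

\subsection{Discussions}

\begin{enumerate}
\item Using identities from \cite{BP}, the proof in \cite{JYY} expresses the sums in (\ref{lse}) through the six statistics
\[
X_{n,n}^2,\quad X_{n,n}\varepsilon_{n,n},\quad \varepsilon_{n,n}^2,\quad
\sum_jV_j^2,\quad \sum_jX_{j-1,n}V_j,\quad \sum_j\varepsilon_{j-1,n}V_j.
\]
It finds their behavior regime by regime, with central limit theorems in dimensions two, three and four. For the double root the leading terms cancel, so the expansion has to be carried one order further. None of the six statistics is estimated here, and the cancellation is done exactly in Lemma \ref{lem-id}. The only stochastic remainder left is bounded in (\ref{tail}), once for all five limits.

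\item Several ingredients are known. Approximating an explosive path by a geometric sequence with a random amplitude, and summing backwards from the last observation, goes back to Anderson \cite{Anderson}; see also \cite{LW,Blumensaat}. The error of this approximation is the usual non-causal solution of the recursion; see \cite[Proposition 2]{BFH}. Asymptotic normality of the amplitude is the idea of Phillips \& Magdalinos \cite{PM}. The moving average formulas (\ref{ma}) and counterparts of Lemma \ref{lem-clt} also appear in \cite{JYY}. What we add is the exact reduction of every regime to the one quotient (\ref{T}), for which Anderson's leading order approximation is enough.

\item The same lemmas cover two negative roots, without the symmetry of the noise assumed in \cite[Section 2.2]{JYY}. They also cover the case $\rho_n=-\theta_n$ left out of Theorem \ref{thm-2}. See Remark \ref{rmk-ext}.
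\end{enumerate}

\section{Proofs of main results}\label{sec3}

\subsection{Some preliminary lemmas}
From now on we drop the index $n$, so that $k=k_n$, $\theta=\theta_n$, and so on. In the lemmas, $|\theta|=1+\gamma_1/k$ and $|\rho|=1+\gamma_2/k$, and each root has an arbitrary sign that does not depend on $n$.

We work in the space $\ell^2$ of square summable sequences indexed by $i\geq0$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For vectors, the symbol $O_p$ refers to this norm. Define $a,b\in\ell^2$ and a number $\delta$ by
\[
a_i=\frac{\theta^{-i}}{\sqrt k},\qquad
\begin{cases}
b_i=\rho^{-i}/\sqrt k,\quad \delta=(\rho/\theta)^n,&\text{if }\theta\neq\rho,\\
b_i=(i/k)\,a_i,\quad \delta=k/n,&\text{if }\theta=\rho.
\end{cases}
\]
With these weights form the random variables $\xi,\eta$ and the random vectors $u,v$,
\[
\xi=\sum_{l\geq1}a_lV_l,\quad \eta=\sum_{l\geq1}b_lV_l,\quad
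u_i=\frac1{\sqrt k}\sum_{l=1}^{n-i}a_{i+l}V_l,\quad
v_i=\frac1{\sqrt k}\sum_{l=1}^{n-i}b_{i+l}V_l.
\]
The two series converge almost surely and in $L^2$, and $u_i=v_i=0$ for $i\geq n$. Finally, put
\begin{equation}\label{T}
T=\frac{\langle u-\delta v,\,v\rangle}{\|u-\delta v\|^2}.
\end{equation}
The first lemma is purely algebraic.

\begin{lem}\label{lem-id}
The denominators in (\ref{lse}) and (\ref{T}) vanish on the same event. Outside this event,
\begin{align*}
\theta^n\rho^{-n}(\hat\theta-\theta)&=(\theta-\rho)\,T &&\text{if }\theta\neq\rho,\\
\frac nk\left(n(\hat\theta-\theta)-\theta\right)&=\theta\,T &&\text{if }\theta=\rho.
\end{align*}
\end{lem}

The second says that $u$ and $v$ are essentially determined by $\xi$ and $\eta$.

\begin{lem}\label{lem-app}
With $c=\min(\gamma_1,\gamma_2)/4$, we have
\[
u=\xi a+O_p(e^{-cn/k}),\qquad
v=\begin{cases}
\eta b+O_p(e^{-cn/k})&\text{if }\theta\neq\rho,\\
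\eta a+\xi b+O_p(e^{-cn/k})&\text{if }\theta=\rho.
\end{cases}
\]
\end{lem}

The third gives the limit law of these two variables.

\begin{lem}\label{lem-clt}
The Gram matrix of $a$ and $b$ has a limit $G$, and $(\xi,\eta)\tol N(0,\sigma^2G)$. Explicitly, $\|a\|^2\to1/(2\gamma_1)$, and
\vskip3pt

\noindent(1) if $\theta\rho>0$ and $\theta\neq\rho$, then $\langle a,b\rangle\to1/(\gamma_1+\gamma_2)$ and $\|b\|^2\to1/(2\gamma_2)$;
\vskip3pt

\noindent(2) if $\theta\rho<0$, then $k\langle a,b\rangle\to1/2$ and $\|b\|^2\to1/(2\gamma_2)$;
\vskip3pt

\noindent(3) if $\theta=\rho$, then $\langle a,b\rangle\to1/(4\gamma_1^2)$ and $\|b\|^2\to1/(4\gamma_1^3)$.
\end{lem}

\subsection{Proof of Theorems \ref{thm-1} and \ref{thm-2}}
Suppose that $\gamma_1>\gamma_2$ or that $\theta=\rho$, and put
\[
\beta=\frac{\langle a,b\rangle}{\|a\|^2},\qquad r=|\delta|+e^{-cn/k}.
\]
In the first case $|\delta|=\exp\{-(\gamma_1-\gamma_2+o(1))n/k\}$, and in the second $\delta=k/n$. Hence $r\to0$. By Lemmas \ref{lem-app} and \ref{lem-clt}, the vectors $\xi a$ and $v$ are $O_p(1)$, and $u-\delta v=\xi a+O_p(r)$. The Cauchy--Schwarz inequality gives
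\[
\langle u-\delta v,v\rangle=\xi\langle a,v\rangle+O_p(r),\qquad
\|u-\delta v\|^2=\xi^2\|a\|^2+O_p(r).
\]
The limit law of $\xi^2\|a\|^2$ has no atom at zero. So this variable and $\|u-\delta v\|^2$ are positive with probability tending to one, and their reciprocals are $O_p(1)$. Dividing, and substituting for $v$ from Lemma \ref{lem-app}, we obtain
\begin{equation}\label{key}
T=\begin{cases}
\beta\eta/\xi+O_p(r)&\text{if }\gamma_1>\gamma_2,\\
(\eta+\beta\xi)/\xi+O_p(r)&\text{if }\theta=\rho.
\end{cases}
\end{equation}
Each limit is now read off from Lemma \ref{lem-id}, (\ref{key}) and Lemma \ref{lem-clt} by the continuous mapping theorem.

\vskip5pt
\noindent\textbf{Proof of parts (1) and (2) in Theorem \ref{thm-1}.}
Let $\gamma_1>\gamma_2$. Here $k(\theta-\rho)=\gamma_1-\gamma_2$, $\beta\to2\gamma_1/(\gamma_1+\gamma_2)$ and $\sigma^2G=\Lambda$. Therefore
\[
k\theta^n\rho^{-n}(\hat\theta-\theta)=(\gamma_1-\gamma_2)T
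\tol\frac{2\gamma_1(\gamma_1-\gamma_2)}{\gamma_1+\gamma_2}\cdot\frac{\xi_\rho}{\xi_\theta}.
\]
This is part (1). By Remark \ref{rmk-sym}, exchanging the roots gives part (2). \qed

\vskip5pt
\noindent\textbf{Proof of part (3) in Theorem \ref{thm-1}.}
The statistic equals $\theta T=(\eta+\beta\xi)/\xi+o_p(1)$, and $\beta\to1/(2\gamma)$. The pair $(\xi,\eta+\beta\xi)$ has a centered normal limit with covariance matrix
\[
\sigma^2
\begin{pmatrix}1&0\\[3pt] \frac1{2\gamma}&1\end{pmatrix}
\begin{pmatrix}\frac1{2\gamma}&\frac1{4\gamma^2}\\[3pt] \frac1{4\gamma^2}&\frac1{4\gamma^3}\end{pmatrix}
\begin{pmatrix}1&\frac1{2\gamma}\\[3pt] 0&1\end{pmatrix}=\Xi,
\]
as required. \qed

\vskip5pt
\noindent\textbf{Proof of Theorem \ref{thm-2}.}
Let $\gamma_1>\gamma_2$ and $\theta\rho<0$, where either root may be the positive one. Since $r$ is exponentially small in $n/k$ and $\log k=o(n/k)$, we have $kr\to0$. Moreover $\theta-\rho\to\pm2$ and $k\beta\to\gamma_1$. The matrix $G$ is diagonal, so $\eta/\xi\tol\sqrt{\gamma_1/\gamma_2}\,C$. Hence
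\[
k\theta^n\rho^{-n}(\hat\theta-\theta)=(\theta-\rho)\,k\beta\,\frac\eta\xi+O_p(kr)
\tol\pm2\gamma_1\sqrt{\frac{\gamma_1}{\gamma_2}}\,C.
\]
The sign is immaterial because $C$ is symmetric. The case $\theta>0$ is part (1), and the case $\theta<0$ becomes part (2) when the roots are exchanged. \qed

\begin{rmk}\label{rmk-ext}
If both roots are negative, the only change in the proof of Theorem \ref{thm-1} is the sign of the factors $\theta-\rho$ and $\theta$. So its three limits hold with a minus sign, the bracket in part (2) being read as $k(\hat\theta-\rho)$.

If $\rho=-\theta<0$, then $\delta=(-1)^n$ and the three lemmas give
\[
\hat\theta=\theta(1+2\delta T)=\theta\,\frac{\|u\|^2-\|v\|^2}{\|u-\delta v\|^2}
=\frac{\xi^2-\eta^2}{\xi^2+\eta^2}+o_p(1).
\]
Now $G$ is a multiple of the identity, so $\hat\theta\tol\cos U$ with $U$ uniform on $[0,2\pi]$.
\end{rmk}

\section{Technical appendix and proofs}\label{sec4}

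\noindent\textbf{Proof of Lemma \ref{lem-id}.}
Iterating (\ref{model}) gives, for $1\leq j\leq n$,
\begin{equation}\label{ma}
\varepsilon_j=\sum_{l=1}^j\rho^{j-l}V_l,\qquad
X_{j-1}=\sum_{l=1}^j\frac{\theta^{j-l}-\rho^{j-l}}{\theta-\rho}\,V_l,
\end{equation}
where the fraction means $(j-l)\theta^{j-l-1}$ if $\theta=\rho$. Put $j=n-i$ with $0\leq i<n$, so that $j-l=n-(i+l)$. Then (\ref{ma}) reads
\begin{align*}
\varepsilon_{n-i}&=k\rho^nv_i,& X_{n-i-1}&=\frac{k\theta^n}{\theta-\rho}\,(u_i-\delta v_i)&&\text{if }\theta\neq\rho,\\
\varepsilon_{n-i}&=k\theta^nu_i,& X_{n-i-1}&=nk\theta^{n-1}(u_i-\delta v_i)&&\text{if }\theta=\rho.
\end{align*}
This proves the claim on the denominators. Substitution in (\ref{lse}) gives $\hat\theta-\theta=(\theta-\rho)\delta T$ in the first case, and
\[
\hat\theta-\theta=\frac\theta n\cdot\frac{\langle u-\delta v,u\rangle}{\|u-\delta v\|^2}=\frac\theta n\,(1+\delta T)
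\]
in the second. These are the two identities. \qed

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{lem-app}.}
By the definition of the weights,
\[
\frac{a_{i+l}}{\sqrt k}=a_ia_l,\qquad
\frac{b_{i+l}}{\sqrt k}=\begin{cases}
b_ib_l&\text{if }\theta\neq\rho,\\
a_ib_l+b_ia_l&\text{if }\theta=\rho.
\end{cases}
\]
Thus extending the sums that define $u_i$ and $v_i$ to all $l\geq1$ produces exactly the stated main terms. It remains to bound the added terms, which are those with $i+l>n$.

For large $n$, both $|\theta|$ and $|\rho|$ exceed $e^{3c/k}$. As $xe^{-cx}$ is bounded on $[0,\infty)$, it follows that
\begin{equation}\label{env}
|a_s|+|b_s|\leq Kk^{-1/2}e^{-2cs/k},\qquad s\geq0,
\end{equation}
with $K$ independent of $n$ and $s$. Let $w$ be $a$ or $b$. The $V_l$ are uncorrelated, and there are $s$ pairs $i\geq0$, $l\geq1$ with $i+l=s$. Therefore, for a constant $K'$,
\begin{equation}\label{tail}
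\begin{aligned}
E\sum_{i\geq0}\Bigg(\frac1{\sqrt k}\sum_{l\geq1,\ i+l>n}w_{i+l}V_l\Bigg)^2
&=\sigma^2\sum_{s>n}\frac sk\,w_s^2\\
&\leq\frac{K'}k\sum_{s>n}e^{-2cs/k}\leq\frac{K'}{2c}\,e^{-2cn/k}.
\end{aligned}
\end{equation}
The lemma follows by Markov's inequality. \qed

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{lem-clt}.}
If $\theta\neq\rho$, then $\|a\|^2$, $\|b\|^2$ and $\langle a,b\rangle$ are geometric series with sum $1/(k(1-q))$, where $q=\theta^{-2}$, $\rho^{-2}$ and $(\theta\rho)^{-1}$ respectively. In these three cases $k(1-q)$ tends to $2\gamma_1$, $2\gamma_2$ and $\gamma_1+\gamma_2$, except that in the last one $1-q\to2$ when $\theta\rho<0$. If $\theta=\rho$, then with $q=\theta^{-2}$,
\[
\|a\|^2=\frac1{k(1-q)},\qquad
\langle a,b\rangle=\frac q{k^2(1-q)^2},\qquad
\|b\|^2=\frac{q(1+q)}{k^3(1-q)^3}.
\]
This gives all the listed limits.

Now fix $x,y\in\mathbb R$ and put $w=xa+yb$. By (\ref{env}), $\sup_l|w_l|\to0$, and so
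\[
\sum_{l\geq1}w_l^2=\|w\|^2-w_0^2\longrightarrow Q:=(x,y)\,G\,(x,y)^{\top}.
\]
Since $Ee^{\mathrm itV_1}=\exp\{-\sigma^2t^2/2+o(t^2)\}$ as $t\to0$, independence yields
\[
Ee^{\mathrm i(x\xi+y\eta)}=\prod_{l\geq1}Ee^{\mathrm iw_lV_1}
=\exp\Big\{-\Big(\frac{\sigma^2}2+o(1)\Big)\sum_{l\geq1}w_l^2\Big\}\longrightarrow e^{-\sigma^2Q/2}.
\]
By L\'evy's continuity theorem, $(\xi,\eta)\tol N(0,\sigma^2G)$. \qed

\end{document}
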